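# Qualitative POMDPs: One Turing Jump per Order of Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

We study POMDPs whose probabilities and costs are rational functions of an infinitesimal $\varepsilon$, as defined by Bonet and Pearl, and ask which power series can be their optimal costs. An optimal policy always exists, and the constant term of its cost is computable. For $k\ge1$, the possible coefficients of $\varepsilon^k$ are exactly the reals that can be approximated from below using the $(k-1)$st iterate of the halting problem. The Turing degrees of the whole series are exactly the $\omega$-REA degrees. In particular, there is a discounted model with eight states whose only optimal policy is Turing equivalent to true first-order arithmetic.

## 1 Introduction

Order-of-magnitude reasoning is meant to simplify decisions under uncertainty. An agent that cannot assess a small probability calls it $\varepsilon$. It then plans for the normal course of events, and uses rarer and rarer events to break ties. Bonet and Pearl [3] built a theory of sequential decisions on this idea, using Wilson's extended reals [17]. For partially observable tasks, their paper contains two models:

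(a) the *qualitative POMDP* (QPOMDP), which is a POMDP with extended reals as probabilities and costs, and

(b) a coarser process in which the agent retains only the order of magnitude of each belief.

They set model (a) aside, because their convergence argument does not extend to its belief space, and work with (b).

In this paper we return to (a). Its optimal cost should be a series
$$J^*=a_0+a_1\varepsilon+a_2\varepsilon^2+\cdots,$$
and we ask *which numbers the coefficients can be*. The number $a_0$ is the optimal cost of a standard discounted POMDP. It can be computed to any precision, although comparing it exactly with a threshold is undecidable [10]. One might expect the same of the corrections $a_1,a_2,\dots$. We show instead that each order of magnitude requires one more iteration of the halting problem.

We make three contributions. (*i*) We show that every nonempty effectively closed set of sequences is, after labelling the controls, the set of optimal policies of a standard six-state POMDP. (*ii*) We characterize the tuples $(a_1,\dots,a_m)$ exactly, and the series $J^*$ up to Turing degree. (*iii*) We determine the complexity of recognizing an optimal control, which is strictly harder than deciding the truth of arithmetic sentences.

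Sect. 2 defines the models, and Sect. 3 prepares the tools from computability. Sects. 4 and 5 treat standard and qualitative POMDPs. Sect. 6 draws the algorithmic consequences, and Sect. 7 discusses earlier work.

## 2 Standard and Qualitative POMDPs

The extended reals are the rational functions in $\mathbb Q(\varepsilon)$, which we identify with their Laurent series at $0$. As in [3], $s(k)$ denotes the coefficient of $\varepsilon^k$ in a series $s$, and $s>0$ means that the first nonzero coefficient is positive. The norms $\|s\|_\rho\doteq\sum_k|s(k)|\rho^{-k}$ satisfy $\|ss'\|_\rho\le\|s\|_\rho\|s'\|_\rho$.

A QPOMDP consists of

(P1) finite sets $S$, $U$ and $O$ of states, controls and observations, with all controls available in all states,

(P2) an initial belief $x_0(i)$, transition probabilities $p_{i,u}(j)$ and observation probabilities $p_{j,u}(o)$, each distribution being given by nonnegative extended reals with sum $1$,

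(P3) costs $g(i,u)\in\mathbb Q(\varepsilon)$, and

(P4) a rational discount factor $\alpha\in(0,1)$.

Probabilities contain no negative powers of $\varepsilon$, and their constant terms form ordinary distributions. We assume that the costs contain no negative powers either. This is arranged by multiplying them all by one power of $\varepsilon$.

A *policy* is a map $\pi:O^*\to U$. It defines unnormalized beliefs $x_h$, with $x_h=x_0$ for the empty history and
$$x_{ho}(j)\doteq\sum_i x_h(i)\,p_{i,\pi(h)}(j)\,p_{j,\pi(h)}(o).$$
Its cost is
$$J_\pi\doteq\sum_{t\ge0}\alpha^t\sum_{h\in O^t}\sum_{i\in S}x_h(i)\,g(i,\pi(h)).\tag{1}$$
A policy is *optimal* if its cost is least in the order on series, and $J^*$ denotes that cost. Theorem 3 shows that (1) converges and that optimal policies exist.

A model is *standard* if all its data are rational numbers. It is *conformant* if $|O|=1$, in which case a policy is a sequence $u_0u_1\cdots$ of controls.

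We do not use the contraction argument of [3]. The minimum of two series is not continuous in $\|\cdot\|_\rho$, and this matters even under full observation.

**Example 1:** Take a fully observed process with $\alpha=1/2$. States 2 and 3 are absorbing and cost $1$ and $0$ per step. From state 1, the agent either pays $\varepsilon$ and moves to 2, or pays $1$ and moves to 3. The vector $(1,2,0)$ is a fixed point of the dynamic programming operator. Yet Value Iteration from zero gives $J_{n+1}(1)=1-2^{-n}+\varepsilon$, which tends to $1+\varepsilon$. So the operator is not a contraction for any $\rho$, contrary to Theorem 3 of [3]. □

## 3 Foundations

### 3.1 Effectively Closed Classes and Jumps

We follow the notation of [15]. Thus $W_e^A$ is the $e$th set that is computably enumerable (c.e.) in the oracle $A$, and $\emptyset^{(k)}$ is the $k$th Turing jump of the empty set. The join $\emptyset^{(\omega)}=\bigoplus_{k\ge1}\emptyset^{(k)}$ is Turing equivalent to the set of true sentences of first-order arithmetic.

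For a finite alphabet $\Gamma$, a *$\Pi^0_1$ class* (or effectively closed class) consists of the sequences in $\Gamma^\omega$ that have no prefix in a given c.e. set of forbidden words. If that set is c.e. in $A$, we speak of a $\Pi^0_1(A)$ class. These notions apply to sets of policies once $O^*$ is enumerated.

The *cut* of a real $a$ is $L(a)\doteq\{r\in\mathbb Q:r<a\}$. The real is *left-c.e. in $A$* if its cut is c.e. in $A$. Approximations to $a$ can be computed uniformly from the cut, and the converse holds uniformly for irrational $a$. The *degree* of $a$ is the Turing degree of $L(a)$. The degree of a series $s$ with computable constant term is that of $\bigoplus_{k\ge1}L(s(k))$.

A set $X=\bigoplus_{k\ge1}X_k$ is *$\omega$-REA* [8] if there is a computable $f$ with
$$X_k=W_{f(k)}^{X_{<k}}\quad\text{for all }k\ge1,\qquad X_{<k}\doteq\bigoplus_{1\le j<k}X_j .\tag{2}$$
The set $\emptyset^{(\omega)}$ is an example. We use four standard facts.

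(F1) Emptiness of a $\Pi^0_1(A)$ class is c.e. in $A$, uniformly.

(F2) The minimum of a computable function $\Gamma^\omega\to\mathbb R$ is a computable real, uniformly.

(F3) The limit of a convergent computable sequence of reals is computable in $\emptyset'$.

(F4) In (2), $X_k$ is computable in $\emptyset^{(k)}$, uniformly in $k$ and in an index of $f$.

### 3.2 Doubling Machines

A discounted process cannot pause while a machine checks its controls, since a pause changes the weight of all later costs. We therefore need a machine that takes one input letter at every step.

A *doubling machine* has a finite set $Q$ of modes, a finite set $C$ of cells, initial elements $q_0\in Q$ and $c_0\in C$, and a partial map $\delta:Q\times C\times\Gamma\to Q\times C\times C$. Its run on $z\in\Gamma^\omega$ is defined by
$$\delta(q_t,c_t,z_t)=(q_{t+1},c_{2t+1},c_{2t+2}),\qquad t\ge0.\tag{3}$$
In other words, each step removes one cell from a queue and appends two. The machine *accepts* $z$ if (3) is defined for every $t$.

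**Theorem 1** *From an index of a $\Pi^0_1$ class $\mathcal P\subseteq\Gamma^\omega$, one can compute a doubling machine that accepts exactly $\mathcal P$.*

*Proof:* Let *row $n$* consist of the cells $c_t$ with $2^n-1\le t\le 2^{n+1}-2$. During *sweep $n$*, the machine reads row $n$ and writes row $n+1$.

A cell is a pair $(y,w)$, where $y\in\Gamma\cup\{\#\}$ and $w$ is either *idle* or a tape symbol together with a one-bit flag. Let $c_0=(\#,\text{idle})$. On reading $(y,w)$ with input $z_t$, the machine writes $(y,w')$ and $(z_t,\text{idle})$, where $w'$ is specified below. The first components of the rows are then
$$Z_0=\#,\qquad Z_1=\#z_0,\qquad Z_2=\#z_1z_0z_2,\qquad\dots$$
By induction, for $m<n$ and $0\le i<2^m$, the letter $z_{2^m-1+i}$ occupies position $(2i+1)2^{n-m-1}$ of $Z_n$, counting from $0$. The symbol $\#$ occurs only at position $0$, so the machine can tell when a sweep begins.

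Consider the following test on $Z_n$. Enumerate the forbidden words of $\mathcal P$ for $n$ steps, and reject if one of the words found is a prefix of $z$. These words have length at most $n\le2^n-1$, so the required letters of $z$ can be located in $Z_n$. The test runs in linear space. Hence it is carried out by a deterministic Turing machine $\mathcal A$ on a circular tape of $2^n$ squares that initially holds $Z_n$, with $\#$ serving as both end markers. If $z\in\mathcal P$, then $\mathcal A$ accepts every $Z_n$. Otherwise it rejects $Z_n$ for all large $n$.

The doubling machine works in rounds. A round begins with a loading sweep, say sweep $n$. For every cell read, it sets $w'$ to the symbol $y$, flagged if and only if $y=\#$. The non-idle cells of row $n+1$ then spell $Z_n$. For the rest of the round, $w'$ is idle exactly when $w$ is. The non-idle cells therefore keep their number and order, and they serve as the tape of $\mathcal A$. The flag marks the head, and the state of $\mathcal A$ is kept in the mode.

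One step of $\mathcal A$ takes two sweeps. The first rewrites the flagged symbol, records the new state and the direction of the move, and memorizes the new content of the last non-idle cell. The second shifts the flags (for a right move) or the symbols (for a left move) cyclically by one place to the right. To do this, it carries one item from each non-idle cell to the next, starting with the memorized one.

When $\mathcal A$ accepts, a new round starts with the next sweep. When it rejects, the machine enters a mode in which $\delta$ is undefined. Every round is finite, so the run is infinite if and only if $z\in\mathcal P$. □

## 4 Optimal Policies of Standard POMDPs

We now let the agent announce a run of a doubling machine. The cells that it claims to read, and those that it writes, form the digits of two numbers, and the cost is their squared difference. Comparing words in this way, and converting matrices into stochastic ones, are classical techniques for probabilistic automata [1, 2, 12, 16].

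**Theorem 2** *Given a rational $\alpha\in(0,1)$ and an index of a nonempty $\Pi^0_1$ class $\mathcal P\subseteq\Gamma^\omega$, one can compute a standard conformant POMDP with six states and discount $\alpha$, and a labelling $\ell:U\to\Gamma$, such that*

*(a) all transition probabilities are positive and $J_\pi\ge0$ for every $\pi$,*

*(b) $\ell$, applied letter by letter, maps $\{\pi:J_\pi=0\}$ bijectively onto $\mathcal P$, and*

*(c) each $\pi$ with $J_\pi=0$ is computable from $\ell(\pi)$.*

*Proof:* Take the machine of Theorem 1. Number its modes $0,1,\dots,|Q|-1$ and its cells $0,|Q|,\dots,(|C|-1)|Q|$, giving the initial mode and the initial cell the number $0$. Then $q+c$ determines $(q,c)$ and lies in $\{0,\dots,N-1\}$, where $N=|Q||C|$. Let $U$ be the domain of $\delta$, and put $\ell(q,c,z)\doteq z$ and $\beta\doteq\alpha/(50N)$.

For a policy $\pi$ with controls $u_t=(q_t,c_t,z_t)$, write $\delta(u_t)=(\hat q_{t+1},\hat c_{2t+1},\hat c_{2t+2})$ and $\hat q_0=\hat c_0=0$. Define
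$$D(\pi)\doteq\sum_{t\ge0}\beta^t\,(q_t+c_t-\hat q_t-\hat c_t).$$
The brackets are integers of absolute value less than $N$. Since $N\beta<1$, the first nonzero term outweighs all later ones together. So $D(\pi)=0$ if and only if all brackets vanish, that is, if and only if $\pi$ is the run (3) on $\ell(\pi)$. It now suffices to build a model with positive transition probabilities in which $J_\pi=D(\pi)^2$.

For $u=(q,c,z)$ with $\delta(u)=(q',c',c'')$, put
$$\lambda(u)\doteq q+c-\beta q',\qquad \mu(u)\doteq-\beta c'-\beta^2c''.$$
Both have absolute value at most $N$. Regrouping terms shows that $D(\pi)$ is the limit of
$$D_t\doteq\sum_{s<t}\big(\beta^s\lambda(u_s)+\beta^{2s}\mu(u_s)\big).$$
Consider the row vector
$$r_t\doteq\alpha^{-t}\big(\beta^tD_t,\ \beta^{2t}D_t,\ \beta^{2t},\ \beta^{3t},\ \beta^{4t}\big).$$
We have $r_0=(0,0,1,1,1)$ and $r_{t+1}=r_tM_{u_t}$, where, with $\lambda=\lambda(u)$ and $\mu=\mu(u)$,
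$$vM_u\doteq\alpha^{-1}\big(\beta(v_1+\lambda v_3+\mu v_4),\ \beta^2(v_2+\lambda v_4+\mu v_5),\ \beta^2v_3,\ \beta^3v_4,\ \beta^4v_5\big).$$
The entries of $M_u$ have absolute value at most $N\beta/\alpha=1/50$. For the column $h_u\doteq(2\lambda,2\mu,\lambda^2,2\lambda\mu,\mu^2)^\top$, expanding the square gives
$$\alpha^t\,r_th_{u_t}=D_{t+1}^2-D_t^2.\tag{4}$$

It remains to store $r_t$ in a belief. Let $\mathbf e$ be the column of six ones. Let $E$ be the $5\times6$ matrix formed by the identity followed by a column of $-1$'s. Let $F$ be the $6\times5$ matrix with $F_{ii}=5/6$ and all other entries $-1/6$. Then $EF=I$, $E\mathbf e=0$ and $\mathbf e^\top F=0$. Define the initial belief, transition matrices and costs by
$$x_0\doteq\tfrac16\mathbf e^\top+\tfrac1{20}r_0E,\qquad P_u\doteq\tfrac16\mathbf e\mathbf e^\top+FM_uE,\qquad g(\cdot,u)\doteq20Fh_u.$$
The absolute row sums of $F$ are at most $3/2$, and the absolute column sums of $E$ are at most $5$. So the entries of $FM_uE$ have absolute value at most $3/20<1/6$, as do those of $\frac1{20}r_0E$. Thus $x_0$ and the rows of $P_u$ are positive, and they sum to $1$ because $E\mathbf e=0$.

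By induction, the belief at time $t$ is $\frac16\mathbf e^\top+\frac1{20}r_tE$. The expected cost at that time is therefore $r_th_{u_t}$. Summing (4) gives $J_\pi=D(\pi)^2$. □

## 5 Qualitative POMDPs

Theorem 2 says that the ties left at order zero can form any nonempty effectively closed class. The higher orders must break these ties. Let $\Pi_{-1}$ be the set of all policies, and define
$$a_k\doteq\min_{\pi\in\Pi_{k-1}}J_\pi(k),\qquad \Pi_k\doteq\{\pi\in\Pi_{k-1}:J_\pi(k)=a_k\},\qquad\Pi_\omega\doteq\bigcap_k\Pi_k.$$

**Theorem 3** *The following hold for every QPOMDP, uniformly in the model and in $k$.*

*(a) The sum (1) converges in some norm $\|\cdot\|_\rho$, and $J_\pi(k)$ is a computable function of $\pi$.*

*(b) The set $\Pi_\omega$ is nonempty and is the set of optimal policies. Moreover, $J^*=\sum_k a_k\varepsilon^k$.*

*(c) The real $a_0$ is computable. With $L_k\doteq L(a_k)$ for $k\ge1$, the class $\Pi_{k-1}$ is $\Pi^0_1(L_{<k})$ and $L_k$ is c.e. in $L_{<k}$. Hence $\bigoplus_{k\ge1}L_k$ is $\omega$-REA.*

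*Proof:* An extended real $s$ without negative powers can be written as $f_1/(1-\varepsilon f_2)$ with polynomials $f_1,f_2$. For large $\rho$ we have $\|s\|_\rho\le\|f_1\|_\rho/(1-\|\varepsilon f_2\|_\rho)$, and this bound tends to $|s(0)|$ as $\rho\to\infty$. We can therefore find by search an integer $\rho$ and a rational $\gamma<1$ such that all data have known finite norm bounds and
$$\alpha\sum_{j,o}\|p_{i,u}(j)\,p_{j,u}(o)\|_\rho\le\gamma\quad\text{for all }i,u.$$
By induction on $t$, the $t$th term of (1) has norm at most $B\gamma^t$, for a computable $B$ that does not depend on $\pi$. So the first $t$ terms determine $J_\pi(k)$ to within $B\rho^k\gamma^t/(1-\gamma)$. Their coefficients are rationals computed from finitely many values of $\pi$. This proves (a).

In particular, $J_\pi(k)$ is continuous on the compact space of policies. The minima $a_k$ are thus attained, and the $\Pi_k$ are nested, nonempty and compact. Their intersection is nonempty, and the rest of (b) follows from the definition of the order.

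For (c), $a_0$ is computable by (F2). By induction,
$$\Pi_{k-1}=\{\pi:J_\pi(j)\le a_j\text{ for all }j<k\}.$$
The condition $J_\pi(0)>a_0$ is effectively open. For $j\ge1$, we have $J_\pi(j)>a_j$ if and only if $J_\pi(j)>r$ for some rational $r\notin L_j$. So $\Pi_{k-1}$ is a $\Pi^0_1(L_{<k})$ class. Finally, $r<a_k$ if and only if $\{\pi\in\Pi_{k-1}:J_\pi(k)\le r\}$ is empty, and (F1) applies. □

### 5.1 Finitely Many Orders

The restriction in Theorem 3(c) is the only one on $(a_1,\dots,a_m)$.

**Theorem 4** *For reals $a_1,\dots,a_m$, the following are equivalent.*

*(a) Some QPOMDP has $J^*(k)=a_k$ for $1\le k\le m$.*

*(b) Each $a_k$ is left-c.e. in $L(a_1)\oplus\dots\oplus L(a_{k-1})$.*

*(c) For every rational $\alpha\in(0,1)$, there is a conformant QPOMDP with six states, discount $\alpha$ and positive rational probabilities such that $J^*=a_1\varepsilon+\dots+a_m\varepsilon^m$.*

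*Proof:* Clearly (c) implies (a), and (a) implies (b) by Theorem 3. Assume (b), and fix an integer $R>\max_k|a_k|$. We first describe $a=(a_1,\dots,a_m)$ as the lexicographic minimum of an effectively closed subset of $[-R,R]^m$.

For each $k$, fix an oracle machine that enumerates $L(a_k)$ by asking questions "$r<a_j$?" with $j<k$. We may assume that it asks only about irrational $a_j$, since the finitely many rational ones can be built in. Consider its finite computations under arbitrary answers. Say that $y\in[-R,R]^m$ *confirms* such a computation if $r<y_j$ for each question answered yes, and $r>y_j$ for each question answered no. Let $K$ be the set of $y$ that satisfy, for every $k$,
$$y_k\ge r\quad\text{whenever $y$ confirms a computation of the $k$th machine that outputs $r$.}\tag{5}$$
The complement of $K$ in the cube is a c.e. union of relatively open rational boxes. If $y_j=a_j$ for all $j<k$, then by irrationality $y$ confirms exactly those computations of the $k$th machine whose answers are correct. Condition (5) for this $k$ then says $y_k\ge a_k$. Hence $a$ lies in $K$ and is its lexicographic minimum.

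Next we let the agent spell out a point of the cube. Take an integer $b\ge1/\alpha$ and the digits $\Delta\doteq\{-R+2Ri/b:0\le i\le b\}$. Put $\Gamma\doteq\Delta^m$ and
$$\psi(z)\doteq(1-\alpha)\sum_{t\ge0}\alpha^tz_t\in[-R,R]^m .$$
The intervals $(1-\alpha)d+\alpha[-R,R]$, for $d\in\Delta$, have length $2\alpha R$, and consecutive centers are at most $2\alpha R$ apart. They therefore cover $[-R,R]$. Choosing digits successively shows that $\psi$ is onto. As $\psi$ is computable, $\mathcal P\doteq\psi^{-1}(K)$ is a nonempty $\Pi^0_1$ class.

Apply Theorem 2 to $\mathcal P$. In every state, add $(1-\alpha)\sum_kd_k\varepsilon^k$ to the cost of each control with label $(d_1,\dots,d_m)$. Then
$$J_\pi=D(\pi)^2+\sum_{k=1}^m\psi(\ell(\pi))_k\,\varepsilon^k .$$
The constant term has minimum $0$. Over the policies that attain it, $\psi(\ell(\pi))$ ranges exactly over $K$. This gives (c). □

**Corollary 5** *For $k\ge1$, a real is the coefficient of $\varepsilon^k$ in the optimal cost of a QPOMDP if and only if it is left-c.e. in $\emptyset^{(k-1)}$.*

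*Proof:* Necessity follows from Theorem 3(c) and (F4). For sufficiency, use Theorem 4 with $a_j=\sum_{i\in\emptyset^{(j)}}4^{-i}$ for $1\le j<k$. This real is left-c.e. in $\emptyset^{(j-1)}$ and has the degree of $\emptyset^{(j)}$. □

These reals form the level $\Sigma_k$ in the arithmetical hierarchy of real numbers of Zheng and Weihrauch [19].

### 5.2 All Orders in One Model

In Theorem 4, the depth of the hierarchy is limited by the degree of the cost polynomials. A single rare transition removes this limit, because taking it $k$ times in a row has probability $\varepsilon^k$.

**Theorem 6** *Let $X=\bigoplus_{k\ge1}X_k$ be $\omega$-REA, and let $\alpha\in(0,1)$ be rational. There is a conformant QPOMDP with eight states and discount $\alpha$ such that*

*(a) $\varepsilon$ occurs only in the transition probabilities out of one state,*

*(b) $J^*(k)$ has the degree of $X_k$ for every $k\ge1$, and*

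*(c) the optimal policy is unique, and both it and $J^*$ have the degree of $X$.*

*Proof:* Replacing each $X_k$ by $X_k\oplus\mathbb N$ if necessary, we may assume that every $X_k$ is infinite. Let $f$ be as in (2).

Fix an integer $T\ge3$ with $\alpha^T\le1/3$, and put $t_n\doteq T\cdot(n+1)!$. For $k\ge1$ and $j\ge0$, let $t(k,j)\doteq t_n$ with $n=2^{k-1}(2j+1)$. Note that $n\ge k$.

Let $\Gamma=\{0,1,*\}$. We encode any set $Y=\bigoplus_{k\ge1}Y_k$ by a sequence $z^Y\in\Gamma^\omega$. The letter at time $t(k,j)$ is $1$ if $j\in Y_k$ and $0$ otherwise. The $k$ letters just before it are $*$, and all remaining letters are $0$. Since $t_n-t_{n-1}\ge n+2$, these blocks are disjoint and each is preceded by a $0$. Define
$$\mathcal P\doteq\big\{z^Y:\ Y_k\supseteq W_{f(k)}^{Y_{<k}}\text{ for all }k\ge1\big\}.\tag{6}$$
A violation of the format or of an inclusion is witnessed by a finite prefix and a finite computation. So $\mathcal P$ is a $\Pi^0_1$ class, and it contains $z^X$.

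Take the model of Theorem 2 for $\mathcal P$ and double its costs. Add two states, *on* and *off*, that do not communicate with the other six. The process starts in *on* with probability $1/2$, and otherwise according to the old initial belief. On the new states, a control acts through its label:

- Under $*$, *on* stays *on* with probability $\varepsilon$ and becomes *off* with probability $1-\varepsilon$, while *off* stays *off*.
- Under $0$ or $1$, both states move to *on*.

A control labelled $1$ costs $2$ in *on*. All other costs in the new states are zero.

Let $z=\ell(\pi)$, and let $k_t$ be the number of consecutive letters $*$ just before time $t$. The probability of *on* at time $t$ is $\varepsilon^{k_t}/2$. Hence
$$J_\pi=D(\pi)^2+\sum_{t:\,z_t=1}\alpha^t\varepsilon^{k_t}.$$
Both summands have nonnegative constant terms, and the second has constant term zero when $z\in\mathcal P$. So $\Pi_0$ consists exactly of the runs on the sequences $z^Y\in\mathcal P$. For such a run and $k\ge1$,
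$$J_\pi(k)=\sum_{j\in Y_k}\alpha^{t(k,j)}.\tag{7}$$

We claim that $\Pi_k$ consists of the runs with $Y_j=X_j$ for all $1\le j\le k$. Suppose this holds for $k-1$. On $\Pi_{k-1}$, (2) and (6) give $Y_k\supseteq X_k$, and equality is attained by $Y=X$. The sum (7) increases strictly with the set $Y_k$, so the claim follows for $k$. Thus the run on $z^X$ is the only optimal policy. It has the degree of $X$ by Theorem 2(c).

It remains to find the degree of $a_k=\sum_{j\in X_k}\alpha^{t(k,j)}$. Each weight $\alpha^{t_n}$ is at least twice the sum of all later weights. So $X_k$ can be read off, bit by bit, from approximations to $a_k$. Conversely, $X_k$ provides such approximations, and they decide the cut provided that $a_k$ is irrational.

Suppose that $a_k$ is rational with denominator $s$, and let $d$ be the denominator of $\alpha$. Subtract from $a_k$ its terms with exponent at most $t_n$. The remainder is a multiple of $1/(sd^{t_n})$, and it is positive because $X_k$ is infinite. It is also at most $2\alpha^{t_{n+1}}$. This gives $1\le2s\,(d\alpha^{n+2})^{t_n}$, which fails for large $n$.

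Hence $L(a_k)$ and $X_k$ compute each other uniformly in $k$. This proves (b) and the rest of (c). □

**Corollary 7** *The degrees of optimal costs of QPOMDPs are exactly the degrees of $\omega$-REA sets. In particular, there is an eight-state QPOMDP in which $J^*(k)$ has the degree of $\emptyset^{(k)}$ for every $k$, and whose only optimal policy is Turing equivalent to true arithmetic.*

Randomization does not help. By induction on $k$, a mixture of policies with cost at most $J^*$ gives probability one to each $\Pi_k$, and hence to $\Pi_\omega$.

### 5.3 Order-of-Magnitude Specifications

The rational probabilities of Theorem 2 are finely tuned, but no numerical probabilities need to be supplied. Bonet and Pearl specify a distribution by a kappa ranking and translate it into extended reals by an embedding $\zeta$ [3, Eq. (11)]. We need two cases of it. A ranking with values in $\{0,\infty\}$ becomes the uniform distribution on the outcomes of rank $0$. A ranking whose only finite values are one $0$ and one $1$ becomes $(1-\varepsilon,\varepsilon)$.

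**Corollary 8** *Parts (b) and (c) of Theorem 6 hold for a QPOMDP with rational costs, all of whose distributions are $\zeta$-embeddings of rankings with values in $\{0,1,\infty\}$.*

*Proof:* Let $d$ be a common denominator of the rational probabilities in Theorem 6. Replace each state by $d$ copies with the same costs. For a distribution that gives $m_j/d$ to state $j$, assign rank $0$ to the first $m_j$ copies of each $j$. For the distribution $(1-\varepsilon,\varepsilon)$, assign rank $0$ to one copy of *off* and rank $1$ to one copy of *on*. All other ranks are $\infty$. No cost $J_\pi$ changes. □

Here the rankings are embedded first and beliefs are then updated exactly. The corollary makes no claim about model (b) of the introduction, in which the beliefs themselves are rankings.

## 6 Computational Issues

A planner may be asked to recognize a best control, or to compare the best cost with a budget. For QPOMDPs these tasks have very different complexities.

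**Theorem 9** *The following completeness results hold under many-one reductions.*

*(a) Fix $0\le k\le\omega$. Deciding, for a given QPOMDP and control $u$, whether some policy in $\Pi_k$ begins with $u$ is complete for the complements of sets c.e. in $\emptyset^{(k)}$.*

*(b) Deciding, for a given QPOMDP and $r\in\mathbb Q[\varepsilon]$, whether $J^*\le r$ is $\Sigma^0_2$-complete.*

Thus optimality of a control up to a finite order $k$ is $\Pi^0_{k+1}$-complete. Full optimality has the degree of the jump of true arithmetic.

*Proof:* By Theorem 3(c) and (F4), $\Pi_k$ is a $\Pi^0_1(\emptyset^{(k)})$ class, uniformly in the model. So (F1) gives the upper bound in (a).

For hardness, use the construction of Theorem 6 with $X=\emptyset^{(\omega)}$, and write $Y_0\doteq\emptyset$ and $Y_\omega\doteq Y$. Given $e$, enlarge the class (6) by allowing the first letter of $z^Y$ to be $*$ instead of $0$ whenever $e\notin W_e^{Y_k}$. The result is a $\Pi^0_1$ class, uniformly in $e$. The second letter is $0$, so (7) is unaffected, and $\Pi_k$ again consists of the runs with $Y_j=X_j$ for all finite $j$ with $1\le j\le k$. One of these begins with the control $(0,0,*)$ if and only if $e\notin W_e^{\emptyset^{(k)}}$.

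For (b), we have $J^*\le r$ if and only if either $\{\pi:J_\pi=r\}$ is nonempty or, for some $k$ and some rational $\eta>0$, the class
$$\{\pi:\ J_\pi(j)=r(j)\text{ for }j<k,\ \ J_\pi(k)\le r(k)-\eta\}$$
is nonempty. All of these are $\Pi^0_1$ classes, so the condition is $\Sigma^0_2$.

For hardness, let $w_e\doteq\sum_{j\in W_e}2^{-j-1}$. Apply the digit construction of Theorem 4 to $K=\{y\in[-2,2]^2:y_1\ge w_e,\ y_2\ge1\}$. This is uniform in $e$ and gives $J^*=w_e\varepsilon+\varepsilon^2$. So $J^*\le\varepsilon$ if and only if $W_e\ne\mathbb N$, which is a $\Sigma^0_2$-complete condition. □

By (F3), no computable sequence of reals converges to $a_2$ in the model of Corollary 7. This excludes Value Iteration and every computable repair of it, even if no rate of convergence is required.

One could instead substitute a small real $\eta\ge0$ for $\varepsilon$ and solve the resulting POMDP. Let $V(\eta)$ be its optimal cost.

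**Theorem 10** *Every QPOMDP satisfies $V(\eta)=a_0+a_1\eta+o(\eta)$ as $\eta\downarrow0$. In the model of Corollary 7, the expansion $V(\eta)=a_0+a_1\eta+a_2\eta^2+o(\eta^2)$ is false.*

*Proof:* The first part is Danskin's argument [5]. By the norm bound in the proof of Theorem 3, the real cost of $\pi$ is $J_\pi(0)+J_\pi(1)\eta+O(\eta^2)$, uniformly in $\pi$. A policy in $\Pi_1$ gives the upper bound on $V(\eta)$.

For the lower bound, let $\pi_\eta$ be optimal at $\eta$. Then $J_{\pi_\eta}(0)\to a_0$, so every limit point of $\pi_\eta$ lies in $\Pi_0$. By compactness, $\liminf J_{\pi_\eta}(1)\ge a_1$. The bound follows because $J_{\pi_\eta}(0)\ge a_0$.

If the second expansion held, $a_2$ would be the limit of
$$\frac{V(2\eta)-2V(\eta)+V(0)}{2\eta^2}$$
along $\eta=2^{-n}$. These reals are uniformly computable by Theorem 3(c). This contradicts (F3), since $a_2$ has the degree of $\emptyset''$. □

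Theorems 4 and 10 also give a statement about ordinary sensitivity analysis. Consider six-state POMDPs with rational data whose costs are affine in a parameter. The right derivatives of their optimal costs at $0$ are exactly the left-c.e. reals. Chaitin's halting probability is one of them.

## 7 Discussion

The closest earlier result is that of Madani, Hanks and Condon [10], who proved that the threshold problem for discounted POMDPs is undecidable. Since the optimal cost there is a computable real, that problem lies on the first level of the arithmetical hierarchy. For undiscounted probabilistic automata, Chadha, Sistla and Viswanathan showed that cut-point isolation is $\Sigma^0_2$-complete [4]. Leike and Hutter locate optimal agents at low finite levels, in environments described by arbitrary programs [9]. We know of no earlier finite discounted model whose optimal behavior is not arithmetical.

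Several ingredients of Sect. 4 are inherited. Numerical encodings of correspondence problems in probabilistic automata appear in [1, 2], and the passage to stochastic matrices is due to Turakainen [16]. Rote [12] obtains undecidability on finite words with six states and rational outputs. The condition $D(\pi)=0$ is a form of the infinite Post correspondence problem, which is undecidable [13] and in fact $\Pi^0_1$-complete [6]. These results concern whether a solution exists. Theorem 2 prescribes the entire set of solutions with no delay, which is what lets Theorem 4 produce exact real numbers. The plan of passing from a simulation theorem to a characterization of real invariants is familiar from symbolic dynamics [7].

The fact behind Theorem 3(c), that the minimum of a computable function on a $\Pi^0_1$ class is left-c.e., is folklore. The $\omega$-REA sets are due to Jockusch and Shore [8].

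Lexicographic objectives for POMDPs were studied by Wray and Zilberstein [18], who allow some slack in the higher priorities. Main and Randour [11] show that randomization is unnecessary for lexicographic optimization of integrable payoffs. The models of Theorem 4 are standard POMDPs with $m+1$ ranked objectives, so they show what happens when no slack is allowed. Possibilistic POMDPs [14], by contrast, use a finite scale and have only finitely many beliefs.

Our constructions bound the number of states but not the number of controls. We do not know the least number of states that suffices, and we have characterized the infinite series only up to degree.

To summarize, every qualitative POMDP has an optimal policy and a convergent optimal cost series. Each order of magnitude breaks the ties left by the previous ones at the price of at most one Turing jump, and an eight-state model pays that price at every order.
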